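# Spare readout units set the stability of trained feedback networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback network can be trained to reproduce a signal exactly and still diverge once its output is fed back. We ask how many units the readout must use to prevent this. We study a linear Gaussian reservoir of size $N$ and connectivity strength $g<1$, with a least-squares readout restricted to $k$ units and a target made of $p$ Fourier modes. We prove that the number of unstable eigenvalues is asymptotically the number of zeros of an explicit Gaussian power series in a disk. Its law depends only on $g$, on the number $s=k-p$ of spare units, and on one scalar $v$ computed from the target frequencies. The approximation is uniform as long as $p/(1-g^2)\le N^{1/3-\delta}$. At fixed $g$, the failure probability decays in $s$ at an exponential rate that we find exactly. As $g\to1$, every readout of fixed size fails, and stability sets in sharply at $s=\frac v2\log\frac1{1-g^2}$. For a sinusoid of fixed frequency this number diverges like $(1-g)^{-1}\log(1-g)^{-1}$, and the transition follows a Gumbel law. At the reservoir's resonance frequency, logarithmically many units suffice.

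## 1 Introduction

In reservoir computing, a random recurrent network learns to generate a signal through a trained readout whose output is returned to the network [1, 2]. In biological and physical reservoirs, the readout usually has access to only a few units. Very few are needed to fit a simple target: in a linear reservoir, two units reconstruct a sinusoid without error.

An exact fit does not guarantee stable autonomous dynamics [3, 4, 6]. For linear reservoirs, Saqib and Padoan [5] point out that the eigenvalues left free by training can be placed anywhere by a suitable exact readout. Stability therefore depends on which exact readout the learning rule selects.

Susman, Mastrogiuseppe, Brenner and Barak [3] introduced a natural family of such rules, called *from-$k$ regression*, in which least squares is restricted to $k$ units. For a sinusoidal target, they showed that the full readout $k=N$ is stable in large networks. For $k<N$, they found numerically that a fraction of networks is unstable, and that this fraction grows as $k$ decreases.

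These observations suggest several questions. Does stability require a finite fraction of the reservoir, or a number of units independent of its size? How does the answer depend on the target? What happens near the edge of chaos, where reservoirs are thought to perform best [7, 3]?

In this work we answer these questions for linear Gaussian reservoirs. We derive the limiting law of the spurious outlier eigenvalues of from-$k$ regression, allowing a growing number of frequencies and a connectivity strength that approaches its critical value. We then extract a sharp threshold for the number of readout units.

The closest mathematical result is due to Tao [9, Theorem 1.11], who studied a model of Rajan and Abbott [8]. He showed that a large rank-one perturbation, *independent* of the random matrix, creates outliers at the zeros of a Gaussian series; see also [10]. A trained readout depends on the matrix and is constrained to create $p$ prescribed eigenvalues. We show that these constraints factor out, leaving a series of Tao's form with an explicit random constant term. Unlike the limit in [9], ours remains valid when the stability boundary approaches the bulk of the spectrum.

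## 2 Results

### 2.1 Reading the target from $k$ units

We consider the linear reservoir of [3],
$$\dot{\mathbf x}=-\mathbf x+\mathbf J\mathbf x+\mathbf m\,f(t).$$
The entries of $\mathbf J$ are independent $\mathcal N(0,g^2/N)$ variables with $0<g<1$, and $\mathbf m$ is an independent standard Gaussian vector. We write $\varepsilon=1-g^2$.

The target is a real signal $f(t)=\sum_{j=1}^pA_je^{i\omega_jt}$. The amplitudes are nonzero, and the frequencies are distinct and form a set symmetric about zero. A single sinusoid has $p=2$.

A readout $\mathbf n\in\mathbb R^N$ reproduces the target from the stationary response exactly when
$$\mathbf n^\top(\lambda_j\mathbf I-\mathbf J)^{-1}\mathbf m=1,\qquad \lambda_j=1+i\omega_j,\quad j=1,\dots,p. \tag{1}$$
For $p\le k\le N$, the from-$k$ readout is the solution of (1) of minimal norm among vectors supported on the first $k$ units. We call $s=k-p$ the number of *spare units*.

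After the loop is closed, the connectivity is $\mathbf J+\mathbf m\mathbf n^\top$, and (1) makes $\lambda_1,\dots,\lambda_p$ eigenvalues. Let $Z_N$ count those of the other $N-p$ eigenvalues whose real part is at least $1$. The network is *stable* if $Z_N=0$.

The target will enter only through $\kappa$, or equivalently $v$, defined by
$$\kappa^2=1-\prod_{j=1}^p\frac{g^2}{1+\omega_j^2},\qquad v=\frac{g^2\kappa^2}{1-g^2}. \tag{2}$$
We have $\varepsilon\le\kappa^2<1$. The parameter $v$ increases with each $|\omega_j|$ and when frequencies are added. It also increases with $g$: for $c=\prod_j(1+\omega_j^2)^{-1}\le1$,
$$\kappa^2/\varepsilon=c\,(1+g^2+\dots+g^{2p-2})+(1-c)/\varepsilon.$$

### 2.2 Closing the loop: law of the spurious outliers

Let $\xi_1,\xi_2,\dots$ be independent real standard Gaussian variables, and set
$$F(z)=\sum_{j\ge1}\xi_jz^j,\qquad |z|<1.$$
The change of variable $z=g/\lambda$ maps the half-plane $\operatorname{Re}\lambda\ge1$, together with $\infty$, to the disk
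$$\Omega=\{z:|z-g/2|\le g/2\}.$$
For $a>0$, let $Z(a)$ be the number of zeros of $a-F$ in $\Omega$. Let $\chi>0$ be independent of $F$, with $\chi^2$ a chi-square variable with $s+1$ degrees of freedom.

**Theorem 1.** *Fix $0<\delta<1/3$. As $N\to\infty$, the total variation distance between the laws of $Z_N$ and $Z(\chi/\kappa)$ tends to zero, uniformly over all $g$, all targets and all $p\le k\le N$ such that*
$$p/\varepsilon\le N^{1/3-\delta}. \tag{3}$$
*If $g$, $k$ and the target are fixed, the non-target eigenvalues in $|\lambda|>g$ converge in law, as a point process, to the points $g/z$, where $z$ ranges over the solutions in the unit disk of*
$$\boxed{\ \kappa F(z)=\chi.\ } \tag{4}$$

No separation between the frequencies is assumed. The proof is in Appendices 4.1–4.4.

The uniformity comes from a cancellation. With many modes, the norm of the readout is exponentially large in $p$. However, the loop gain $\mathbf n^\top(\lambda\mathbf I-\mathbf J)^{-1}\mathbf m$ of the full readout approaches $1$ minus a Blaschke product with an equally large prefactor. The perturbation caused by discarding units contains the same Blaschke product. After both common factors are removed, only $\kappa$ remains.

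### 2.3 Predicting stability at fixed connectivity strength

For fixed $g$ and target, Theorem 1 shows that the fraction of unstable networks converges to
$$Q_s=\mathbb P\big(Z(\chi/\kappa)>0\big).$$

**Proposition 2.** *For every $s$ we have $Q_s\ge\mathbb P(\sqrt v\,\xi_1>\chi)>0$, and in particular $Q_0\ge\frac1\pi\arctan\sqrt v$. Moreover,*
$$\lim_{s\to\infty}\frac1s\log Q_s=-\frac12\log\Big(1+\frac1v\Big). \tag{5}$$

The proof is in Appendix 4.5. Enlarging the reservoir thus never removes the risk of instability at fixed $k$. On the other hand, a number of spare units that diverges arbitrarily slowly does remove it.

The example in [3, Fig. 4B] has $g=0.8$ and $\omega=0.6$, so $v\approx1.38$. In large networks with these parameters, at least 27% of two-unit readouts are unstable, and $Q_s^{1/s}$ tends to about $0.76$.

### 2.4 Stability near the edge of chaos

As $g\to1$, the disk $\Omega$ approaches the unit circle, where the zeros of $a-F$ accumulate. We first treat a deterministic level $a$. Put
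$$t=\frac{a^2\varepsilon}{g^2},\qquad \Lambda(t)=\frac{\operatorname{erfc}\sqrt t}{4\sqrt\varepsilon}.$$

**Theorem 3.** *As $g\to1$, we have $\mathbb P(Z(a)=0)=e^{-\Lambda(t)}+o(1)$, uniformly in $a>0$. If $\Lambda(t)$ tends to a finite limit, then $Z(a)/2$ converges in law to a Poisson variable with that mean, and with probability tending to one no zero in $\Omega$ is real.*

The proof is in Appendix 4.6. Together with Theorem 1, it determines the required number of units (Appendix 4.7).

**Theorem 4.** *Let $N\to\infty$ and $g\to1$ subject to (3), with the target and $k$ allowed to vary. Write $\ell=\log(1/\varepsilon)$ and $s_c=v\ell/2$. Then*
$$\boxed{\ \mathbb P(\text{stable})=\mathbb E\exp\left(-\frac{\operatorname{erfc}(\chi/\sqrt v)}{4\sqrt\varepsilon}\right)+o(1).\ } \tag{6}$$

*(a) For every fixed $c>0$, this probability tends to $1$ if $s\ge(1+c)s_c$, and to $0$ if $s\le(1-c)s_c$.*

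*(b) Suppose that $v/\ell\to\infty$ and $2s/v-\ell+\log\ell\to u\in\mathbb R$. Then $Z_N/2$ is asymptotically Poisson with mean $e^{-u/2}/\sqrt{8\pi}$. With probability tending to one, no eigenvalue counted by $Z_N$ is real. In particular,*
$$\mathbb P(\text{stable})\to\exp\big(-e^{-u/2}/\sqrt{8\pi}\big).$$

*(c) Suppose that $v$ is bounded and $(s-s_c)/\sqrt{v\ell}\to u\in\mathbb R$. Then $\mathbb P(\text{stable})\to\mathbb P(\xi_1\le u)$.*

Since $v\ge g^2$, the threshold $s_c$ diverges for every target, so any bounded number of spare units fails with probability tending to one. Since $v<1/\varepsilon$, the threshold is below $\ell/(2\varepsilon)$ for every target satisfying (3), however many frequencies it contains.

**The role of the resonance frequency.** In [3], the frequency $\omega^*=\sqrt{1-g^2}$ maximizes the dimensionality of the driven activity. For a single sinusoid, (2) becomes
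$$v=\Big(1+\frac{\omega^2}{\omega^{*2}}\Big)\,\frac{g^2(1+g^2+\omega^2)}{(1+\omega^2)^2}.$$
Here $\omega^*$ marks a crossover rather than an optimum.

- At $\omega=\omega^*$ we have $v\to4$. About $2\log(1/\varepsilon)$ units are necessary and sufficient, and the transition is Gaussian.
- At fixed $\omega>0$ the transition is of Gumbel type. For $g=1-N^{-\gamma}$ with $0<\gamma<1/3$,
$$s_c\sim\frac\gamma4\Big(1-\frac1{(1+\omega^2)^2}\Big)N^\gamma\log N.$$

## 3 Discussion

We have shown that the stability of from-$k$ regression is governed by the number of spare units. The size of the reservoir disappears from the answer, and the target is reduced to one scalar. The results also identify a cost of operating near the edge of chaos. Increasing $g$ improves the conditioning of the regression [3], but it worsens the rate (5) and makes the required number of units diverge.

The zeros of Gaussian power series have been studied extensively. The conditioning by Blaschke products in Appendix 4.6 follows Peres and Virág [11]. Forrester and Ipsen [12] computed the correlation functions of the level sets of the complex analogue of $F$. Matsumoto and Shirai [13] treated the real series with a Gaussian constant term. Theorem 3 concerns a different regime: a high level of the real series, in a disk that nearly touches the unit circle. Its Gumbel law is also distinct from that of the rightmost Ginibre eigenvalue [14], since under (3) the reservoir itself is stable with probability tending to one.

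Our analysis covers linear dynamics, Gaussian connectivity, noiseless training, and units chosen without looking at the network. The exponent $1/3$ comes from a comparison in total variation, and we do not claim that it is optimal. We have also not determined the rate at which the stability probability vanishes at fixed $k$ as $g\to1$.

## 4 Appendix

Throughout, $C$ and $c$ denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. In Appendices 4.1–4.4, all estimates are uniform under (3).

Write $\mathbf J=g\mathbf X$. After rescaling $\mathbf m$ and $\mathbf n$, we may assume that $|\mathbf m|=1$ and that the closed-loop matrix is $g(\mathbf X+\mathbf m\mathbf n^\top)$. Define
$$\mathbf x(z)=z(\mathbf I-z\mathbf X)^{-1}\mathbf m,\qquad w_j=g/\lambda_j.$$
The constraints (1) read $\mathbf n^\top\mathbf x(w_j)=1$, and
$$\det\big(\mathbf I-z(\mathbf X+\mathbf m\mathbf n^\top)\big)=\det(\mathbf I-z\mathbf X)\,\big(1-\mathbf n^\top\mathbf x(z)\big). \tag{7}$$

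### 4.1 Geometry of from-$k$ regression

Let $V$ be the real span of the real and imaginary parts of the $\mathbf x(w_j)$. It is the image of $\operatorname{span}(\mathbf m,\dots,\mathbf X^{p-1}\mathbf m)$ under the invertible matrix $\prod_j(\mathbf I-w_j\mathbf X)^{-1}$, so it has dimension $p$ almost surely. Let $P$ be the orthogonal projection onto $V$, and let $\mathbf n_0\in V$ be the full least-squares readout.

The law of $(\mathbf X,\mathbf m)$ is orthogonally invariant. For questions about the spectrum, we may therefore replace the first $k$ coordinates by an independent, uniformly distributed $k$-dimensional subspace $W$.

**Lemma 5.** *Conditionally on $(\mathbf X,\mathbf m)$, the minimal-norm exact readout in $W$ has the law of*
$$\mathbf n_0+|\mathbf n_0|\,\frac{\chi_{N-k}}{\chi}\,\mathbf u.$$
*Here $\mathbf u$ is uniform on the unit sphere of $V^\perp$, the variable $\chi_{N-k}^2$ is chi-square with $N-k$ degrees of freedom, and $\mathbf u$, $\chi_{N-k}$, $\chi$ are independent.*

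*Proof.* Put $\boldsymbol\nu=\mathbf n_0/|\mathbf n_0|$ and $V'=V\cap\boldsymbol\nu^\perp$. The constraints are $\mathbf n\perp V'$ and $\mathbf n^\top\boldsymbol\nu=|\mathbf n_0|$.

The space $W'=W\cap V'^\perp$ is a uniform $(s+1)$-dimensional subspace of $V'^\perp$, which has dimension $N-p+1$. The minimizer is
$$\mathbf n=|\mathbf n_0|\,P_{W'}\boldsymbol\nu/|P_{W'}\boldsymbol\nu|^2,$$
and $|P_{W'}\boldsymbol\nu|^2$ has the law of $\chi^2/(\chi^2+\chi_{N-k}^2)$. Since $\mathbf n-\mathbf n_0\in V^\perp$, Pythagoras' theorem gives the stated law of $|\mathbf n-\mathbf n_0|$. Invariance under the orthogonal group of $V^\perp$ makes its direction uniform and independent of its length. ∎

Write $\chi_{N-p}\mathbf u=(1-P)\boldsymbol\gamma$, with $\boldsymbol\gamma$ standard Gaussian in $\mathbb R^N$. Then
$$\mathbf n=\mathbf n_0+\frac{R\,|\mathbf n_0|}{\chi}(1-P)\boldsymbol\gamma,\qquad R=\frac{\chi_{N-k}}{\chi_{N-p}}. \tag{8}$$
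We are free to couple $\chi_{N-k}$ and $\chi_{N-p}$. One coupling gives $R\le1$.

If $k\le N/2$, another coupling gives $\mathbb P(R\ne1)\le Cs/\sqrt N$. Indeed, $\chi^2_{N-k}$ has a unimodal density bounded by $C/\sqrt N$, and $\chi_{N-p}^2$ is obtained in law by adding an independent nonnegative variable of mean $s$.

### 4.2 Interpolation by power series

Let $H$ be the real Hilbert space of series $h(z)=\sum_{j\ge1}h_jz^j$ with $\|h\|^2=\sum h_j^2<\infty$. Take distinct nonzero nodes $w_1,\dots,w_p$ in the unit disk, closed under conjugation, with any real node positive. Set
$$B(z)=\prod_j\frac{w_j-z}{1-w_jz},\qquad b=B(0)=\prod_j|w_j|.$$
Multiplication by $B$ is an isometry of $H$ onto the subspace $BH$ of series vanishing at the nodes. Its orthogonal complement $K$ is spanned by the real and imaginary parts of the coefficient sequences $(w_j^i)_{i\ge1}$.

The minimal-norm series equal to $1$ at every node is
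$$h_0=1-B/b,\qquad \|h_0\|^2=b^{-2}-1. \tag{9}$$
Indeed, $h_0(0)=0$ and $h_0(w_j)=1$. Also $h_0\perp BH$, because on the unit circle $\langle1,Bh\rangle=0$ and $\langle B,Bh\rangle=\langle1,h\rangle=0$ for $h\in H$. For the target nodes $w_j=g/\lambda_j$, equation (9) gives $\|h_0\|=\kappa/b$.

We now fix
$$\eta=\tfrac1{16}N^{\delta-1/3},\qquad L=\lceil\eta^{-1}\log^3N\rceil,\qquad \Delta=LN^{-1/2}\log^3N.$$
Condition (3) gives
$$\eta\le\frac{\varepsilon}{16p},\qquad g\le1-8\eta,\qquad L\ge\frac{16\log^3N}{\varepsilon},\qquad \Delta\sqrt L\to0.$$

**Lemma 6.** *For the target nodes, $|B|^2\ge1/2$ on $|z|=1-\eta$. Every $h\in K$ satisfies $|h_j|\le\sqrt2\,(1-\eta)^j\|h\|$.*

*Proof.* For $|w|\le g$ and $|z|=1-\eta$,
$$1-\Big|\frac{w-z}{1-\bar wz}\Big|^2=\frac{(1-|z|^2)(1-|w|^2)}{|1-\bar wz|^2}\le2\eta\,\frac{1+g}{1-g}\le\frac1{2p}.$$
The nodes are closed under conjugation, so $|B|^2\ge(1-\frac1{2p})^p\ge\frac12$.

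Next, $B$ is analytic in $|z|<1/g$ and $B(1/z)=1/B(z)$. Hence $|B|^2\le2$ on $|z|=1/(1-\eta)$, and its Taylor coefficients satisfy $\sum_{i\ge j}B_i^2\le2(1-\eta)^{2j}$.

For $h\in K$, the function $h/B$ on the unit circle has only nonpositive Fourier modes, and has norm $\|h\|$. Thus $h_j=\sum_{i\ge0}c_iB_{j+i}$ with $\sum c_i^2=\|h\|^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 4.3 Statistics of Krylov vectors

**Lemma 7.** *Outside an event of negligible probability:*

*(i) the Gram matrix of $\mathbf m,\mathbf X\mathbf m,\dots,\mathbf X^{L-1}\mathbf m$ is within $\Delta$ of the identity in operator norm;*

*(ii) $\|\mathbf X^j\|\le Ne^{\eta j/2}$ for all $j\ge0$.*

*Proof.* Condition on $\mathbf m$. We use the Gaussian Hessenberg reduction, an idea going back to Trotter [15]. Let $\mathbf e_0=\mathbf m,\mathbf e_1,\dots$ be the Gram–Schmidt basis of the Krylov vectors. Given $\mathbf X\mathbf e_0,\dots,\mathbf X\mathbf e_{j-1}$, the vector $\mathbf X\mathbf e_j$ is $\mathcal N(0,\mathbf I/N)$. Hence
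$$\mathbf X\mathbf e_j=\beta_j\mathbf e_{j+1}+N^{-1/2}\sum_{i\le j}\zeta_{ij}\mathbf e_i.$$
Here the $\zeta_{ij}$ are standard Gaussian, $N\beta_j^2$ is chi-square with $N-j-1$ degrees of freedom, and all these variables are independent.

Put $c_j=\beta_0\cdots\beta_{j-1}$. Outside a negligible event, $|\beta_j-1|\le N^{-1/2}\log N$ for $j<L$, and so $|c_j-1|\le2LN^{-1/2}\log N$. Condition on such $\beta_j$. The monic polynomials
$$\pi_0=1,\qquad \pi_{j+1}(z)=z\pi_j(z)-N^{-1/2}\sum_{i\le j}\frac{c_j}{c_i}\zeta_{ij}\pi_i(z)$$
satisfy $\pi_j(\mathbf X)\mathbf m=c_j\mathbf e_j$.

For $|z|=1$, the sequence $M_j(z)=z^{-j}\pi_j(z)$ is a martingale starting from $1$. Its increments are conditionally Gaussian, with variance at most $8L/N$ until $|M_j|$ first exceeds $2$. Apply the exponential martingale bound to the real and imaginary parts of the stopped process. Outside a negligible event,
$$|M_{j'}(z)-M_j(z)|\le\sqrt{(j'-j)L/N}\,\log N \tag{10}$$
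for all $j<j'<L$ and all $L$-th roots of unity $z$. The right side is less than $1$, so stopping never occurs.

We next use the Rademacher–Menshov dyadic decomposition. For $I=[2i2^q,(2i+1)2^q)$, let $I'=I+2^q$, and let $M_I$ be the increment of $M$ across $I$. The binary expansion of $j$ gives, for real $\alpha_0,\dots,\alpha_{L-1}$,
$$\sum_{j<L}\alpha_j\big(\pi_j(z)-z^j\big)=\sum_q\ \sum_{|I|=2^q}M_I(z)\sum_{j\in I',\,j<L}\alpha_jz^j.$$
Only intervals with $I'\cap[0,L)\neq\emptyset$ contribute. At each scale $q$, (10) gives $\sum_I|M_I(z)|^2\le L^2N^{-1}\log^2N$.

Apply Cauchy–Schwarz in $I$, and then Parseval's identity on the $L$-th roots of unity. The coefficient norm of the left side is at most
$$(1+\log_2L)\,LN^{-1/2}\log N\,|\alpha|.$$
Thus, for $h=\sum\alpha_j\pi_j$, both the coefficient norm of $h$ and $|h(\mathbf X)\mathbf m|=(\sum c_j^2\alpha_j^2)^{1/2}$ equal $(1+o(\Delta))|\alpha|$. This proves (i).

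Apply (i) with each coordinate vector in place of $\mathbf m$. It gives $\|\mathbf X^j\|\le2\sqrt N$ for $j<L$. Submultiplicativity then gives $\|\mathbf X^j\|\le N^{1+j/L}\le Ne^{\eta j/2}$ for all $j$. ∎

### 4.4 Analysis of the closed loop: proof of Theorem 1

Condition on $(\mathbf X,\mathbf m)$ satisfying Lemma 7. Then $\mathbf I-z\mathbf X$ is invertible for $|z|\le1-\eta$. By (7), the non-target eigenvalues in $|\lambda|\ge g/(1-\eta)$ correspond, with multiplicity, to the zeros of the analytic function
$$\Psi(z)=\frac{\chi}{|\mathbf n_0|}\,\frac{1-\mathbf n^\top\mathbf x(z)}{B(z)}.$$
Since $\Psi(0)\ne0$, the count $Z_N$ is the number of zeros of $\Psi$ in $\Omega$.

**Removing high powers.** For $h\in K$, put $Th=\sum_jh_j\mathbf X^{j-1}\mathbf m$. Then $V=TK$, and the constraints say that $\mathbf n^\top Th=\langle h_0,h\rangle$ for all $h\in K$.

Define $\tilde T:H\to\mathbb R^N\oplus\ell^2$ as follows. For $j\le L$, it sends $z^j$ to $\mathbf X^{j-1}\mathbf m$. It sends the remaining monomials to the standard basis of $\ell^2$. For $G=\tilde T^*\tilde T$, the operator $G-I$ has rank at most $L$ and norm at most $\Delta$. We index blocks by $1$ and $2$ according to $H=K\oplus BH$.

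Use $\tilde T$ in place of $T$ to define:

- the response $\tilde{\mathbf x}(z)$, which is the image of the sequence $(z^j)_{j\ge1}$;
- the projection $\tilde P$ onto $\tilde TK$;
- the readout $\tilde{\mathbf n}_0=\tilde TG_{11}^{-1}h_0$.

Extend $\boldsymbol\gamma$ by independent standard Gaussian coordinates, and set
$$\tilde\Psi(z)=\frac1{B(z)}\left[\frac{\chi\,(1-\tilde{\mathbf n}_0^\top\tilde{\mathbf x}(z))}{|\tilde{\mathbf n}_0|}-R\,\boldsymbol\gamma^\top(1-\tilde P)\tilde{\mathbf x}(z)\right].$$
By (8), the same formula without tildes gives $\Psi$. Both numerators vanish at the nodes.

The quantity $N\sum_{j>L}e^{-\eta j/2}$ is negligible. By Lemmas 6 and 7, so are $\|(T-\tilde T)|_K\|$ and $\sup_{|z|\le1-\eta}|\mathbf x(z)-\tilde{\mathbf x}(z)|$.

Both maps are nearly isometric on $K$. Therefore $\|P-\tilde P\|$ and $|\mathbf n_0-\tilde{\mathbf n}_0|/\|h_0\|$ are negligible too. We also have $|\tilde{\mathbf n}_0|^{-1}\le2\varepsilon^{-1/2}$, and $|\tilde{\mathbf x}(z)|\le C\eta^{-1/2}$ for $|z|\le1-\eta$.

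In either coupling of (8), we have $R\le1$ and $\chi\le N$ with probability tending to one. On this event, the difference $\Psi-\tilde\Psi$ has negligible mean square on the circle $|z|=1-\eta$, where $|B|^2\ge1/2$. Markov's inequality and Cauchy's formula give, with probability tending to one,
$$\sup_{|z|\le1-2\eta}|\Psi-\tilde\Psi|\le N^{-10}. \tag{11}$$

**Identifying the Gaussian series.** We have
$$\tilde T^*\tilde{\mathbf n}_0=h_0+G_{21}G_{11}^{-1}h_0,\qquad |\tilde{\mathbf n}_0|^2=\langle h_0,G_{11}^{-1}h_0\rangle.$$
The series $\boldsymbol\gamma^\top(1-\tilde P)\tilde{\mathbf x}(z)$ has covariance operator
$$\tilde T^*(1-\tilde P)\tilde T=0\oplus\big(G_{22}-G_{21}G_{11}^{-1}G_{12}\big).$$
Using (9) and the isometry $h\mapsto Bh$, we obtain
$$\tilde\Psi=\frac{\chi}{\alpha\kappa}-\chi e-RU. \tag{12}$$
The terms in (12) are as follows.

- The scalar $\alpha=b|\tilde{\mathbf n}_0|/\kappa$ equals $1+O(\Delta)$.
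- The series $e=B^{-1}G_{21}G_{11}^{-1}h_0/|\tilde{\mathbf n}_0|\in H$ has norm at most $C\Delta$.
- The series $U$ is centered Gaussian and independent of $\chi$. Its coefficient covariance $\Sigma$ satisfies $\|\Sigma-I\|\le2\Delta$ and $\|\Sigma-I\|_{\rm F}\le C\Delta\sqrt L$.

The relative entropy of $\mathcal N(\mu,\Sigma)$ with respect to $\mathcal N(0,I)$ is at most $\frac12\|\mu\|^2+\|\Sigma-I\|_{\rm F}^2$. By Pinsker's inequality, given $\chi$, the series $\chi e+U$ is within total variation distance $C\Delta(\chi+\sqrt L)$ of $F$. Likewise, $U$ is within $C\Delta\sqrt L$ of $F$.

The relative entropy of the law of $\chi/\alpha$ with respect to that of $\chi$ is $\frac{s+1}2(\alpha^{-2}-1+2\log\alpha)$. These two laws are therefore within $C\Delta\sqrt{s+1}$ in total variation.

We shall also use
$$\mathbb E\sup_{|z|\le g}|F'(z)|\le(1-g)^{-2}\le4N^{2/3}.$$
It implies that $|F'|\le N$ on $|z|\le g$ with probability tending to one.

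**The case $s\le L$.** Choose the coupling with $\mathbb P(R\ne1)\le CL/\sqrt N\to0$. The total variation errors above sum, on average, to $O(\Delta\sqrt L)=o(1)$. We can therefore couple the network to a copy of $(a,F)$, with $a=\chi/\kappa$, so that with probability tending to one
$$\sup_{|z|\le1-2\eta}|\Psi(z)-(a-F(z))|\le\tau,\qquad\tau=N^{-10}. \tag{13}$$
For fixed parameters, Hurwitz's theorem now gives the convergence of point processes.

For the counts, Rouché's theorem reduces the claim to showing that $\min_{\partial\Omega}|a-F|>\tau$ with probability tending to one. Place a grid of spacing $\tau/N$ on $\partial\Omega$. If $|F'|\le N$ and the minimum is at most $\tau$, then $|a-F(z)|\le2\tau$ at some grid point.

The variance of $\operatorname{Im}F(z)$ is at least $(\operatorname{Im}z)^2$. The variable $a$ is independent of $F$, and its density is bounded by an absolute constant. Hence
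$$\mathbb P(|a-F(z)|\le2\tau)\le C\tau\min\big(1,\tau/|\operatorname{Im}z|\big).$$
There are at most $CN/\tau$ grid points, and at most $CN/\sqrt\tau$ of them have $|\operatorname{Im}z|\le\sqrt\tau$. The union bound is $CN\sqrt\tau\to0$.

**The case $s>L$.** Choose the coupling with $R\le1$. On $|z|\le g$, the variance of $F(z)$ is at most $1/\varepsilon$. A grid of spacing $1/N$ and the bound on $F'$ give
$$\sup_{|z|\le g}|F|\le C\sqrt{\varepsilon^{-1}\log N}$$
with probability tending to one. The same bound holds for $U$, by closeness in total variation.

We also have $\sup_{|z|\le g}|e|\le C\Delta/\sqrt\varepsilon\to0$. With probability tending to one,
$$\chi\ge\sqrt L/2\ge2\varepsilon^{-1/2}\log^{3/2}N.$$
The constant term then dominates in (12), and also in $\chi/\kappa-F$. By (11), both zero counts vanish with probability tending to one. ∎

### 4.5 Analysis at fixed connectivity strength: proof of Proposition 2

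The variable $\kappa F(g)$ is $\mathcal N(0,v)$. If it exceeds $\chi$, then $\chi-\kappa F$ changes sign on $[0,g]\subset\Omega$. This proves the lower bound on $Q_s$. For $s=0$, the ratio $\xi_1/\chi$ is standard Cauchy, which gives the arctangent.

Conversely, a zero in $\Omega$ requires $M=\max_\Omega\operatorname{Re}\kappa F\ge\chi$. The maximal variance of this Gaussian field is $v$. The Borell–TIS inequality [16, Theorem 2.1.1] gives $\mathbb P(M\ge\mathbb EM+u)\le e^{-u^2/2v}$ for $u\geq0$.

Thus, for each $0<\epsilon'<1$, there are constants independent of $s$ such that
$$c\,\mathbb Ee^{-(1+\epsilon')\chi^2/2v}\le Q_s\le C\,\mathbb Ee^{-(1-\epsilon')\chi^2/2v}.$$
Use $\mathbb Ee^{-u\chi^2/2}=(1+u)^{-(s+1)/2}$, and let $s\to\infty$ and then $\epsilon'\to0$. ∎

### 4.6 Analysis of zeros near the edge of chaos: proof of Theorem 3

**Correlation functions.** Decompose $F$ along $K\oplus BH$. By (9), conditionally on $F=a$ at a set of nodes,
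$$a-F\ \overset{d}{=}\ B\,(a/b-F), \tag{14}$$
where $F$ on the right is unconditioned.

Take distinct points $z_1,\dots,z_r$ in the upper half of the unit disk. Use these points and their conjugates as the nodes $w_1,\dots,w_{2r}$. The Rice formula for factorial moments [17, Chapter 6] states that the $r$-point intensity of the zeros of $a-F$ is the density of $(F(z_i))_i$ at $(a,\dots,a)$, multiplied by the conditional expectation of $\prod_i|F'(z_i)|^2$. It applies because the field is smooth and these Gaussian vectors are nondegenerate.

Let $\mathcal C=\big((1-w_jw_l)^{-1}\big)_{j,l\le2r}$. The matrix $(\mathbb EF(w_j)F(w_l))_{j,l}$ has determinant $b^2\det\mathcal C$. The exponent of the Gaussian density is minus one half of the squared norm of the minimal interpolant. By (9), the density is therefore
$$\pi^{-r}b^{-1}|\det\mathcal C|^{-1/2}\,e^{-a^2(b^{-2}-1)/2}.$$

Write $d(z,z')=|z-z'|/|1-z\bar z'|\le1$. Cauchy's determinant formula gives
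$$\prod_i|B'(z_i)|^2=|\det\mathcal C|=\frac{D^2}{\prod_i(1-|z_i|^2)^2},$$
where
$$D=\prod_id(z_i,\bar z_i)\prod_{i<l}d(z_i,z_l)^2\,d(z_i,\bar z_l)^2.$$

Introduce coordinates $z=(1+y)^{-1/2}e^{i\theta}$. The area element is $\frac12(1+y)^{-2}dy\,d\theta$, and $\mathbb E|F(z)|^2=1/y$. By (14), the intensity with respect to $\prod_i dy_i\,d\theta_i$ is exactly
$$\rho_r=\frac{D\,e^{-a^2(b^{-2}-1)/2}}{(2\pi)^r\prod_iy_i}\ \mathbb E\prod_{i=1}^r\Big|\frac ab-F(z_i)\Big|^2,\qquad b^{-1}=\prod_i(1+y_i). \tag{15}$$

**Real zeros.** Use a single node $x\in(0,g]$, and put $y=x^{-2}-1\ge\varepsilon/g^2$. We have:

- the density of $F(x)$ at $a$ is $\sqrt{y/2\pi}\,e^{-a^2y/2}$;
- $|B'(x)|=(1+y)/y$;
- $\mathbb E|a/x-F(x)|\le(a+y^{-1/2})\sqrt{1+y}$;
- $|dx/dy|=\frac12(1+y)^{-3/2}$.

The one-dimensional Rice formula and the substitution $u=a^2y$ give
$$\mathbb E\,\#\{x\in[0,g]:F(x)=a\}\le\int_t^\infty\big(u^{-1/2}+u^{-1}\big)e^{-u/2}\,du. \tag{16}$$
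This tends to zero as $t\to\infty$.

**A reference measure.** The upper half $\Omega^+$ of $\Omega$ is described by
$$0<\theta<\pi/2,\qquad y\ge y_0(\theta):=(\varepsilon+\tan^2\theta)/g^2.$$
On it, let $\mu$ be the measure with density
$$\varphi(y)=\frac{(a^2+1/y)\,e^{-a^2y}}{2\pi y}=-\frac1{2\pi}\frac{d}{dy}\frac{e^{-a^2y}}y.$$
Integrating in $y$ and substituting $\tan\theta=\sqrt\varepsilon\,u$ gives
$$\mu(\Omega^+)=\frac{g^2}{2\pi\sqrt\varepsilon}\int_0^\infty\frac{e^{-t(1+u^2)}}{(1+u^2)(1+\varepsilon u^2)}\,du.$$
Recall that $\int_0^\infty e^{-t(1+u^2)}(1+u^2)^{-1}du=\frac\pi2\operatorname{erfc}\sqrt t$. Writing $\Lambda=\Lambda(t)$, it follows that
$$g^2\Lambda-e^{-t}\le\mu(\Omega^+)\le\Lambda,\qquad \Lambda\ge\frac{c\,e^{-t}}{\sqrt\varepsilon\,(1+\sqrt t)}. \tag{17}$$

If $a\ge1$, then (15) and the boundedness of $(1+y)^2e^{-y^2/2}$ give
$$\rho_1\le C\varphi. \tag{18}$$

It suffices to consider sequences with $g\to1$ and $\Lambda\to\Lambda_0\in[0,\infty]$. If $t>\ell=\log(1/\varepsilon)$, then $\Lambda\to0$, and (16)–(18) show that $Z(a)=0$ with probability tending to one. We therefore assume $t\le\ell$.

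**Factorial moments.** Set
$$\mathcal R=\Omega^+\cap\{\theta\ge\varepsilon^{2/3},\ y\le\varepsilon^{3/4}\}.$$
Since $y_0\ge\varepsilon/g^2$, any angular strip of width $2\varepsilon^{2/3}$ has $\mu$-measure at most $\varepsilon^{-1/3}e^{-t}$. Since $y_0\ge\theta^2$, the part of $\Omega^+$ with $y>\varepsilon^{3/4}$ has measure at most
$$e^{-t}\int_0^\infty\frac{d\theta}{\max(\theta^2,\varepsilon^{3/4})}=2\varepsilon^{-3/8}e^{-t}.$$
Both bounds are $o(\Lambda)$ by (17). Thus $\mu(\mathcal R)\sim\Lambda$ and $\mu(\Omega^+\setminus\mathcal R)=o(\Lambda)$.

Fix $r$. Since $a^2\le\ell/\varepsilon$, we have uniformly on $\mathcal R^r$
$$b=1+o(1),\qquad \tfrac12a^2(b^{-2}-1)=a^2\sum_iy_i+O(\varepsilon^{1/2}\ell).$$
Hölder's inequality in (15) then gives $\rho_r\le C_r\prod_i\varphi(y_i)$ on $\mathcal R^r$.

Suppose in addition that the angles $\theta_i$ are pairwise at least $\varepsilon^{2/3}$ apart. For every pair $(z,z')$ occurring in $D$,
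$$1-d(z,z')^2=\frac{(1-|z|^2)(1-|z'|^2)}{|1-z\bar z'|^2}\le C\varepsilon^{1/6}.$$
Hence $D\to1$. The middle expression is also the squared modulus of the correlation between $F(z)$ and $F(z')$.

The Gaussian variables
$$\frac{a/b-F(z_i)}{\sqrt{a^2+1/y_i}}$$
therefore have second absolute moments $1+o(1)$, and the covariances between their real and imaginary parts vanish asymptotically for distinct $i$. By Wick's formula, the expected product of their squared moduli is $1+o(1)$. So $\rho_r=(1+o(1))\prod_i\varphi(y_i)$, uniformly on separated tuples.

By the strip bound, the remaining tuples have $\mu^{\otimes r}$-measure $o(\Lambda^r)$. If $Y$ counts the zeros in $\mathcal R$, we conclude that
$$\mathbb E\,Y(Y-1)\cdots(Y-r+1)=(1+o(1))\Lambda^r.$$

If $\Lambda_0=\infty$, the cases $r=1,2$ and Chebyshev's inequality give $\mathbb P(Y=0)\to0$.

If $\Lambda_0<\infty$, then $Y$ converges in law to a Poisson variable of mean $\Lambda_0$. In this case $t\to\infty$, so eventually $a\ge1$. By (16) and (18), with probability tending to one there are no real zeros in $\Omega$ and no zeros in $\Omega^+\setminus\mathcal R$. Then $Z(a)=2Y$. ∎

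### 4.7 Analysis of the threshold: proof of Theorem 4

At the level $a=\chi/\kappa$ we have $t=\chi^2/v$. Theorem 1 and the uniformity in Theorem 3 give (6).

Define $S$ by $2t=\ell-\log\ell+S$. Since $\operatorname{erfc}\sqrt t\sim e^{-t}/\sqrt{\pi t}$, for bounded $S$ we have
$$\Lambda(t)=(1+o(1))\,e^{-S/2}/\sqrt{8\pi}.$$
By monotonicity, $\Lambda\to0$ if $S\to+\infty$, and $\Lambda\to\infty$ if $S\to-\infty$.

For (a), note that $s_c\to\infty$ and that $\chi^2$ is stochastically increasing in $s$. The law of large numbers gives $S\to+\infty$ in probability in the first case, and $S\to-\infty$ in the second.

For (b), the variable $\chi^2/v$ has mean $(s+1)/v$ and variance $O(\ell/v)=o(1)$. Hence $S\to u$ in probability, and Theorems 1 and 3 give the Poisson limit.

In this regime $s\le L$, so the coupling (13) applies. A real zero of $\Psi$ in $[0,g]$ would force $\max_{[0,g]}F\ge a-1$. The function $F$ would then take the value $a-1$ on $[0,g]$. By (16), applied at that level, this has probability tending to zero.

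For (c), the central limit theorem shows that $(\chi^2-s_c)/\sqrt{v\ell}$ converges in law to $\mathcal N(u,1)$. Moreover,
$$S=2\sqrt{\ell/v}\ \frac{\chi^2-s_c}{\sqrt{v\ell}}+\log\ell,$$
and $\sqrt{\ell/v}\gg\log\ell$. Thus $e^{-\Lambda}$ converges in law to the indicator that this Gaussian variable is positive. Taking expectations completes the proof. ∎
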